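\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\n}{\boldsymbol{n}}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\title{Optimality and stability of annuli when the perimeter\\ competes with a Dirichlet energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ be the perimeter and $E$ the Dirichlet energy. Dambrine and Lamboley observed that, for $\gamma<0$, piercing a small hole in a ball lowers $P+\gamma E$ at fixed volume. We ask which shape is best once a hole is allowed, and we answer this question in the plane. Among all domains with at most one hole and with given area and total perimeter, the concentric annulus is the only maximizer of $E$ and of the first Dirichlet eigenvalue. We prove this with a stability estimate of optimal order, and without any convexity or smallness assumption. This removes the relation between the area and the two boundary lengths required in Hersch's inequality of 1963. As a consequence, for every $\gamma<0$ an explicit annulus is the global minimizer of $P+\gamma E$ in this class. We also obtain sharp forms of two inequalities of P\'olya and the exact Blaschke--Santal\'o diagrams of the class. Finally, we show that the result fails with two holes and in higher dimension.
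\end{abstract}

\noindent{\small{\it 2020 MSC}: 49Q10, 35P15, 52A40.}

\tableofcontents

\section{Introduction}

\subsection{Motivation and literature}

For a bounded open set $\Om\subset\R^d$ and $q\in[1,2]$, let
\[
\Lambda_q(\Om)=\min\left\{\int_\Om|\nabla u|^2,\ \ u\in H^1_0(\Om),\ \|u\|_{L^q}=1\right\}.
\]
Then $\lambda_1=\Lambda_2$ is the first Dirichlet eigenvalue, $T=1/\Lambda_1$ is the torsional rigidity, and $E=-T/2$ is the Dirichlet energy. At fixed volume, balls minimize both $E$ and the perimeter $P$. The two terms of $P+\gamma E$ are therefore in competition when $\gamma<0$.

Dambrine and Lamboley proved two contrasting facts about this functional. If $\gamma>-(d+1)d^2$, the unit ball is a strict local minimizer for smooth volume preserving perturbations \cite[Proposition 5.5]{DL}. Yet for every $\gamma<0$, a ball with a small concentric hole does better \cite[Proposition 6.1]{DL}. The pierced ball serves there only as a counterexample, and it leads to the following question:

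\medskip
\noindent{\it if the hole is allowed to grow and to move, and both boundaries may take any shape, is a ball with a concentric round hole still the best competitor?}
\medskip

We show that in the plane the answer is yes, for every $\gamma<0$. We work in the class $\Oc$ of domains with at most one hole. These are the sets
\[
\Om=D\setminus K,
\]
where $D\subset\R^2$ is a bounded Lipschitz Jordan domain, and $K\subset D$ is either empty or the closure of a Lipschitz Jordan domain. Thus $P(\Om)=P(D)+P(K)$. The main task is to find the largest value of $\Lambda_q$ in $\Oc$ when the area and the perimeter are given.

\medskip
\noindent{\bf Upper bounds in terms of area and perimeter}

P\'olya \cite{Po}, following Makai \cite{Ma}, used test functions depending on the distance to the boundary to prove
\begin{equation}\label{eq:polya}
\lambda_1(\Om)\le\frac{\pi^2P(\Om)^2}{4|\Om|^2},\qquad T(\Om)\ge\frac{|\Om|^3}{3P(\Om)^2}.
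\end{equation}
These inequalities hold in $\Oc$, but they are sharp only in the limit of thin domains. For simply connected domains, Payne and Weinberger \cite{PW} found a better bound on $\lambda_1$, with equality for disks. Near the ball, the optimal ratio between the deficits of $\lambda_1$ and $P$ is studied in \cite{Ni,DL} for smooth perturbations, and by Prunier \cite{Pr} for convex sets. Ftouhi and Lamboley \cite{FL} proved that the values of $(P,\lambda_1)$ on planar convex sets of given area fill the region between two graphs, which they do not determine explicitly.

\medskip
\noindent{\bf Hersch's inequality}

The closest earlier result is due to Hersch \cite{He}. It states that if
\begin{equation}\label{eq:hersch}
P(D)^2-P(K)^2=4\pi|\Om|,
\end{equation}
then $\lambda_1(\Om)$ is at most the eigenvalue of the concentric annulus with boundary lengths $P(D)$ and $P(K)$. The proof relies on Weinberger's effectless cut \cite{We}. It was recently revised and extended to Robin conditions by Anoop, Bobkov and Ghosh \cite{ABG}, again under \eqref{eq:hersch}. See \cite{AGG,ABGP} for higher dimensional versions, and \cite{CPP} for a stability result with a Neumann condition on one boundary.

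Relation \eqref{eq:hersch} appears because three quantities are prescribed, while annuli depend on two parameters. A generic doubly connected domain does not satisfy it. To our knowledge, the optimal shape for given area and total perimeter has not been determined before.

\subsection{Main results}

If $\Om\in\Oc$ is not a disk, there is exactly one annulus $\Om^*=\{a<|x|<b\}$ with the same area and perimeter. Its radii are given by
\begin{equation}\label{eq:ab}
b+a=\frac{P(\Om)}{2\pi},\qquad b-a=\frac{2|\Om|}{P(\Om)},
\end{equation}
and $a>0$ by the isoperimetric inequality. We measure the distance to $\Om^*$ with the isoperimetric deficit and with the Hausdorff distance $d_H$ between boundaries, up to translations:
\[
\df(G)=\frac{P(G)^2}{4\pi}-|G|,\qquad \mathsf d(\Om,\Om')=\inf_{x\in\R^2}d_H(\partial\Om,x+\partial\Om').
\]

\medskip
\noindent{\bf 1. The isoperimetric inequality and its stability.}

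\begin{theorem}\label{th:main}
Let $q\in[1,2]$, and assume that $\Om=D\setminus K\in\Oc$ is not a disk. Then
\begin{equation}\label{eq:main}
\Lambda_q(\Om^*)-\Lambda_q(\Om)\ge\kappa\Big[\df(D)+\df(K)+\mathsf d(\Om,\Om^*)^2\Big],
\end{equation}
where $\kappa>0$ depends only on $q$, $|\Om|$ and $P(\Om)$. In particular
\[
\lambda_1(\Om)\le\lambda_1(\Om^*),\qquad E(\Om)\le E(\Om^*),
\]
and in each case equality holds only if $\Om$ is a translate of $\Om^*$.
\end{theorem}

For $E$ and $\lambda_1$ the exponent $2$ is optimal. Indeed, moving the hole of $\Om^*$ by $(h,0)$ preserves area and perimeter, and both functionals are smooth even functions of $h$.

\medskip
\noindent{\bf 2. The minimizer of $P+\gamma E$.} For $s>1$, let $A_s$ be the annulus of area $\pi$ and perimeter $2\pi s$. Its radii are $(s\pm s^{-1})/2$. Let $A_1$ be the unit disk, and set
\[
\phi(x)=x+\frac1x-\frac1{\artanh x}\quad\text{for }0<x<1,\qquad\phi(1)=2.
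\]

\begin{theorem}\label{th:competition}
For every $\gamma<0$, the equation $|\gamma|\,\phi'(s^{-2})=32s^3$ has a unique solution $s_\gamma\in(1,\infty)$. There is $\kappa_\gamma>0$ such that, for every $\Om\in\Oc$ with $|\Om|=\pi$,
\[
(P+\gamma E)(\Om)\ge(P+\gamma E)(A_{s_\gamma})+\kappa_\gamma\min\big\{1,\mathsf d(\Om,A_{s_\gamma})^2\big\}.
\]
Moreover, every annulus $A_s$ with $s>1$ is the minimizer for exactly one $\gamma<0$.
\end{theorem}

\noindent{\bf About the proof of Theorem \ref{th:main}.} Write $P(K)=2\pi(a+\delta)$ and $P(D)=2\pi(b-\delta)$. Hersch's relation is the case $\delta=0$.
\begin{itemize}
\item As in \cite{PW,He}, one can transplant the increasing part of the radial optimal function of $\Om^*$ along the curves parallel to $\partial K$, and its decreasing part along those parallel to $\partial D$. We take the minimum of the two functions, so that no effectless cut is needed. The resulting bound differs from the desired one by a positive multiple of $\delta$. This is enough when $\delta\le0$.
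\item When $\delta>0$ the error has the wrong sign. In this case the hole cannot be round, since $\df(K)\ge2\pi(a+b)\delta$. Parallel curves do not detect this: for a convex hole, their lengths depend only on $P(K)$.
\item The main new ingredient is to contract the parallel curves towards their centroids while they expand. We show that this saves an amount of energy proportional to $\df(K)$, for holes of any shape. For every value of $a/b$, the saving exceeds the error.
\end{itemize}

\subsection{Further applications}

Theorem \ref{th:main} gives the optimal form of \eqref{eq:polya}.

\begin{corollary}\label{cor:polya}
Every $\Om\in\Oc$ satisfies, with $P=P(\Om)$,
\begin{align}
T(\Om)&\ge\frac{|\Om|^2}{16\pi}\,\phi\Big(\frac{4\pi|\Om|}{P^2}\Big)\ge\frac{|\Om|^3}{3P^2}+\frac{16\pi^2}{45}\frac{|\Om|^5}{P^6},\label{eq:T}\\
\lambda_1(\Om)&\le\frac{\pi^2P^2}{4|\Om|^2}-\frac{4\pi^2}{P^2}.\label{eq:l}
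\end{align}
The first inequality in \eqref{eq:T} is an equality exactly for disks and concentric annuli. The constants $16\pi^2/45$ and $4\pi^2$ cannot be increased.
\end{corollary}

It also identifies all the inequalities that relate area, perimeter and $\Lambda_q$ in $\Oc$.

\begin{corollary}\label{cor:diagram}
For $q\in[1,2]$, the set $\{(P(\Om),\Lambda_q(\Om)),\ \Om\in\Oc,\ |\Om|=\pi\}$ equals
\[
\big\{(2\pi,\Lambda_q(A_1))\big\}\cup\big\{(2\pi s,y),\ \ s>1,\ \Lambda_q(A_1)<y\le\Lambda_q(A_s)\big\}.
\]
\end{corollary}

Section \ref{s:prelim} contains the estimates on curves and on the radial solution. In Section \ref{s:main} we deduce Theorem \ref{th:main} from Proposition \ref{prop:key}, which provides the test function around the hole. That function is constructed in Section \ref{s:key}. Theorem \ref{th:competition} and the corollaries are proved in Section \ref{s:app}, and Section \ref{s:counter} gives the counterexamples.

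\section{On parallel curves and annuli}\label{s:prelim}

\subsection{Geometric estimates}

We use the following known facts. The bounds on the lengths are due to Sz.-Nagy \cite{Na}, see also \cite[Lemma 3.4]{ABG}. For the regularity of almost every level set, see Fu \cite{Fu}.

\begin{lemma}\label{lem:nagy}
Let $G$ be a bounded Lipschitz Jordan domain with $P(G)=2\pi\ell$. For almost every $t>0$:
\begin{description}
\item[(i)] the set $\{x\in G,\ \dist(x,\partial G)=t\}$ has length at most $2\pi(\ell-t)_+$;
\item[(ii)] the set $\{\dist(\cdot,G)<t\}$ is a Lipschitz domain, its boundary is $\{\dist(\cdot,G)=t\}$, and its perimeter is at most $2\pi(\ell+t)$.
\end{description}
\end{lemma}

The next lemma rests on Hurwitz's bound for the moment of inertia of a closed curve \cite{Hu}. We need it for boundaries with several components. A related bound for inner parallel curves is proved, by a different argument, in \cite{DKL}.

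\begin{lemma}\label{lem:xi}
Let $G\subset\R^2$ be a bounded connected Lipschitz open set with $P(G)\le2\pi R$. Let $o$ be the centroid of $\partial G$, let $\n$ be the outer normal, and set
\[
\xi(x)=1-\frac{(x-o)\cdot\n(x)}{R}\qquad\text{on }\partial G.
\]
Then $|x-o|\le\frac\pi2R$ on $\overline G$, and
\begin{equation}\label{eq:xi}
\xi\ge1-\frac\pi2,\qquad\frac12\int_{\partial G}\xi^2\le\int_{\partial G}\xi=P(G)-\frac{2|G|}R.
\end{equation}
\end{lemma}

\begin{proof}
Let $2\pi\ell_0$ be the length of the outer boundary curve of $G$, and $o_0$ its centroid. Let $2\pi\ell_1$ be the total length of the other boundary curves, so that $\ell=\ell_0+\ell_1\le R$.

Along the outer curve, the mean intrinsic distance to any given point is $\pi\ell_0/2$. Hence this curve, and therefore $\overline G$, lies in the closed disk of center $o_0$ and radius $\pi\ell_0/2$. It follows that $|o-o_0|\le\frac{\ell_1}{\ell}\frac{\pi\ell_0}2\le\frac\pi2\ell_1$. Thus $|x-o|\le\frac\pi2\ell$ on $\overline G$, which also gives the lower bound on $\xi$.

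Next, we use Wirtinger's inequality on the outer curve, the pointwise bound on the other curves, and $\pi^2/4<3$:
\[
\int_{\partial G}|x-o|^2\le\int_{\partial G}|x-o_0|^2\le2\pi\Big(\ell_0^3+\frac{\pi^2}4\ell_0^2\ell_1\Big)\le2\pi\ell^3\le R^2P(G).
\]
So $\int_{\partial G}(1-\xi)^2\le P(G)$, that is, $\int_{\partial G}\xi^2\le2\int_{\partial G}\xi$. The value of $\int_{\partial G}\xi$ follows from the divergence theorem.
\end{proof}

We also recall a classical consequence of Hurwitz's proof of the isoperimetric inequality (compare \cite{Fug}).

\begin{lemma}\label{lem:circle}
Let $G$ be a bounded Lipschitz Jordan domain with $P(G)=2\pi\ell$. Let $g:\R/2\pi\mathbb Z\to\mathbb C$ parametrize $\partial G$ counterclockwise at constant speed. Then there are $g_0\in\mathbb C$ and $\theta_0\in\R$ such that $|g(\theta)-g_0-\ell e^{i(\theta+\theta_0)}|\le2\sqrt{\df(G)}$ for all $\theta$.
\end{lemma}

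\begin{proof}
Write $g=\sum g_je^{ij\theta}$. Then $\ell^2=\sum j^2|g_j|^2$ and $\df(G)=\pi\sum(j^2-j)|g_j|^2$. Since $\sum_{j\ne0,1}(j^2-j)^{-1}=2$, the Cauchy--Schwarz inequality gives $|g-g_0-g_1e^{i\theta}|^2\le\frac2\pi\df(G)$. Since $j^2\le2(j^2-j)$ for $j\neq1$, we also have $(\ell-|g_1|)^2\le\ell^2-|g_1|^2\le\frac2\pi\df(G)$.
\end{proof}

\subsection{The radial solution}\label{ss:radial}

Until the end of Section \ref{s:key}, we fix $q\in[1,2]$ and $\Om^*=\{a<|x|<b\}$, and we set
\[
k=a/b\in(0,1),\qquad\lambda=\Lambda_q(\Om^*),\qquad f(t)=\lambda t^{q-1}.
\]
Replacing a function by its quadratic mean on circles does not increase its Dirichlet integral. As $q\le2$, it does not decrease its $L^q$ norm. So $\lambda$ is attained by a radial function $U(|x|)$, which is positive in $\Om^*$, has unit $L^q$ norm, and satisfies
\[
-(\rho U')'=\rho f(U)\ \text{ in }(a,b),\qquad U(a)=U(b)=0.
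\]
Since $\rho U'$ is strictly decreasing, $U'$ vanishes at a single point $c\in(a,b)$. We set
\[
m=U(c),\qquad W(t)=2\int_t^mf=\frac{2\lambda}q(m^q-t^q),\qquad p=|U'|,\qquad w=W(U),
\]
and
\begin{equation}\label{eq:M}
I_-=\int_a^c(p^2+w)\,d\rho,\qquad I_+=\int_c^b(p^2+w)\,d\rho,\qquad M=\frac{I_--I_+}{a+b}.
\end{equation}
The numbers $I_-$ and $I_+$ will be the energy costs of a unit of length of the inner and of the outer boundary.

\begin{lemma}\label{lem:radial}
The following properties hold.
\begin{description}
\item[(i)] $c<(a+b)/2$, and $\rho p/c\le\sqrt w<p$ on $[a,c)$.
\item[(ii)] The function $\rho\mapsto\rho\,(p-\sqrt w)$ is nonincreasing on $[a,c)$.
\item[(iii)] $\displaystyle 0<I_--I_+\le(1-k^4)\int_a^c(p-\sqrt w)^2\,d\rho$.
\end{description}
\end{lemma}

\begin{proof}
The equation gives
\begin{equation}\label{eq:ode}
(p^2-w)'=-2p^2/\rho,\qquad(\rho^2p^2)'=-2\rho^2f(U)U'.
\end{equation}
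For $t\in[0,m)$, let $r_-(t)<c<r_+(t)$ be the two radii at which $U=t$. Let $p_\pm=p(r_\pm)$, so that $r_\pm'=\mp1/p_\pm$. Integrating \eqref{eq:ode} from $c$, where $p=w=0$, we get
\begin{equation}\label{eq:levels}
p_-^2-W=2\int_t^m\frac{p_-}{r_-},\qquad W-p_+^2=2\int_t^m\frac{p_+}{r_+},\qquad(r_\pm p_\pm)^2=2\int_t^mr_\pm^2f.
\end{equation}
In particular,
\begin{equation}\label{eq:order}
p_+<\sqrt W<p_-,\qquad r_-p_-<c\sqrt W<r_+p_+.
\end{equation}

\noindent{\bf (i)} This follows from \eqref{eq:order}, since $c-a=\int_0^m1/p_-$ and $b-c=\int_0^m1/p_+$.

\smallskip
\noindent{\bf (ii)} On $(a,c)$ we have
\[
\big(\rho(p-\sqrt w)\big)'=\frac{\rho f(U)(p-\sqrt w)-w}{\sqrt w}.
\]
As $p$ decreases on this interval,
\[
p(p-\sqrt w)\le p^2-w=2\int_\rho^c\frac{p(r)^2}r\,dr\le\frac{2p}\rho(m-U).
\]
Since $f$ is nondecreasing, we obtain $\rho f(U)(p-\sqrt w)\le2f(U)(m-U)\le w$.

\smallskip
\noindent{\bf (iii)} By \eqref{eq:order}, $(\log(r_-r_+))'=\frac1{r_-p_-}-\frac1{r_+p_+}>0$. The last identity in \eqref{eq:levels} and the Cauchy--Schwarz inequality then give
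\[
r_-r_+\,p_-p_+\ge2\int_t^mr_-r_+f>r_-r_+W.
\]
Hence $p_-p_+>W$. Since $I_\pm=\int_0^m(p_\pm+W/p_\pm)\,dt$, we find
\[
I_--I_+=\int_0^m(p_--p_+)\Big(1-\frac W{p_-p_+}\Big)dt>0.
\]
For the upper bound, write
\[
I_--I_+=J_--J_+,\qquad J_\pm=\int_0^m\frac{(p_\pm-\sqrt W)^2}{p_\pm}\,dt.
\]
From $r_+p_+>r_-p_-$ and $r_-/r_+\ge k$ we get $p_+/r_+\ge k^2p_-/r_-$. Then \eqref{eq:levels} gives $W-p_+^2\ge k^2(p_-^2-W)$. Using $p_+<p_-$ twice, we deduce first that $\sqrt W-p_+\ge k^2(p_--\sqrt W)$, and then that $J_+\ge k^4J_-$. Finally, $J_-=\int_a^c(p-\sqrt w)^2d\rho$.
\end{proof}

\section{The stability theorem}\label{s:main}

\subsection{Reduction to an energy estimate}

For a Lipschitz function $\psi$ with values in $[0,m]$, we consider the nonnegative density
\[
e(\psi)=|\nabla\psi|^2+W(\psi).
\]
Let $|\Om|=|\Om^*|$. For $\psi\in H^1_0(\Om)$, define
\[
F(\psi)=\int_\Om|\nabla\psi|^2-\lambda-\frac{2\lambda}q\Big(\int_\Om|\psi|^q-1\Big).
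\]
Since $X^{2/q}\ge1+\frac2q(X-1)$ for $X\ge0$, we have
\begin{equation}\label{eq:Flow}
F(\psi)\ge-\nu\,\|\psi\|_{L^q}^2,\qquad\text{where }\nu=\Lambda_q(\Om^*)-\Lambda_q(\Om).
\end{equation}
If $0\le\psi\le m$, the equality of the areas gives
\begin{equation}\label{eq:Fe}
F(\psi)=\int_\Om e(\psi)-\int_{\Om^*}e(U)=\int_\Om e(\psi)-2\pi\int_a^b\rho\,(p^2+w)\,d\rho.
\end{equation}
We therefore look for $\psi$ with $F(\psi)\le0$. The key statement is the following, proved in Section \ref{s:key}.

\begin{proposition}\label{prop:key}
There is a constant $N>M$, depending only on $(a,b,q)$, with the following property. Let $K$ be the closure of a bounded Lipschitz Jordan domain, with $P(K)=2\pi(a+\delta)$ and $\delta\le ka$. Then there is a Lipschitz function $\psi_{\rm in}:\R^2\to[0,m]$, vanishing exactly on $K$, such that
\begin{equation}\label{eq:in}
\int_{\R^2\setminus K}e(\psi_{\rm in})\le2\pi\int_a^c(\rho+\delta)(p^2+w)\,d\rho-N\df(K).
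\end{equation}
\end{proposition}

\begin{remark}\label{rk:plain}
By the coarea formula and Lemma \ref{lem:nagy}(ii), the classical choice $\psi_{\rm in}=U(\min\{a+\dist(\cdot,K),c\})$ satisfies \eqref{eq:in} with $0$ in place of $N$. When $K=\emptyset$ and $\delta=-a$, the function $\psi_{\rm in}\equiv m$ satisfies \eqref{eq:in}.
\end{remark}

\subsection{Proof of Theorem \ref{th:main}}

\noindent{\bf Step 1: The two lengths.} By \eqref{eq:ab}, we can write $P(K)=2\pi(a+\delta)$ and $P(D)=2\pi(b-\delta)$. The isoperimetric inequality gives $(b-\delta)^2\ge|D|/\pi\ge b^2-a^2$. Hence
\[
\delta\le b\big(1-\sqrt{1-k^2}\big)\le bk^2=ka.
\]
Moreover, since $|D|-|K|=\pi(b^2-a^2)$,
\begin{equation}\label{eq:defs}
\df(K)-\df(D)=2\pi(a+b)\,\delta.
\end{equation}

\noindent{\bf Step 2: Control of the deficits.} On $D$, let $\psi_{\rm out}=U(\max\{b-\dist(\cdot,\partial D),c\})$. Since $\delta<c$, the coarea formula and Lemma \ref{lem:nagy}(i) give
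\begin{equation}\label{eq:out}
\int_De(\psi_{\rm out})\le2\pi\int_c^b(\rho-\delta)(p^2+w)\,d\rho.
\end{equation}
Take $\psi_{\rm in}$ from Proposition \ref{prop:key}, or $\psi_{\rm in}\equiv m$ if $K=\emptyset$. The function $\psi=\min\{\psi_{\rm in},\psi_{\rm out}\}$ belongs to $H^1_0(\Om)$ and is positive in $\Om$. As the densities are nonnegative, $e(\psi)\le e(\psi_{\rm in})+e(\psi_{\rm out})$ almost everywhere. Combining \eqref{eq:Fe}--\eqref{eq:out}, we obtain
\begin{equation}\label{eq:Fup}
F(\psi)\le2\pi\delta(I_--I_+)-N\df(K)=-(N-M)\df(K)-M\df(D).
\end{equation}
We have $0<M<N$ and $0<\|\psi\|_{L^q}^2\le m^2|\Om|^{2/q}$. So \eqref{eq:Flow} shows that $\nu\ge0$, and that
\begin{equation}\label{eq:step2}
(N-M)\df(K)+M\df(D)\le m^2|\Om|^{2/q}\,\nu.
\end{equation}

\noindent{\bf Step 3: The boundaries are close to circles.} It remains to prove $\mathsf d(\Om,\Om^*)\le C\sqrt\nu$. Here and below, $C$ denotes positive constants depending only on $(a,b,q)$. As $\mathsf d(\Om,\Om^*)\le P(\Om)$, we may assume that $\nu$ is smaller than any given such constant.

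By \eqref{eq:defs} and \eqref{eq:step2}, we have $|\delta|\le C\nu$, so that $K\ne\emptyset$. We apply Lemma \ref{lem:circle} to both boundary curves. After a rigid motion, $\partial D$ and $\partial K$ are, as parametrized curves, within $C\sqrt\nu$ of the circles
\[
\{|x|=b\}\qquad\text{and}\qquad\{|x-x_h|=a\},\qquad\text{where }x_h=(h,0),\ \ 0\le h\le C.
\]
In particular, each curve has the same winding number as the corresponding circle around any point at distance more than $C\sqrt\nu$ from that circle. We only have to show that $h\le C\sqrt\nu$.

\medskip
\noindent{\bf Step 4: The circles are almost concentric.} We now define $\psi=\min\{\psi_{\rm in},\psi_{\rm out}\}$ using the classical $\psi_{\rm in}$ of Remark \ref{rk:plain}. The computation \eqref{eq:Fup}, with $0$ in place of $N$, gives $F(\psi)\le C\nu$.

Let $V$ be the disk of center $(-c,0)$ and radius $(c-a)/2$. By Lemma \ref{lem:radial}(i), $\overline V\subset\Om^*$. On $V$ the first coordinate is less than $-a$, so
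\[
|x-x_h|\ge|x|-x_h\cdot\frac{x}{|x|}\ge|x|+kh.
\]
By Step 3, it follows that $V\subset\Om$ and that $|\psi-\psi_h|\le C\sqrt\nu$ on $V$, where
\[
\psi_h(x)=\begin{cases}
U(|x|)&\text{if }|x|\ge c,\\
U(|x-x_h|)&\text{if }|x-x_h|\le c,\\
m&\text{if }x\in S:=\{|x|<c<|x-x_h|\}.
\end{cases}
\]
Since $U'(c)=0$, the function $\psi_h$ is $C^{1,1}$ in $V$. It satisfies $\psi_h\ge1/C$ and
\[
-\Delta\psi_h-f(\psi_h)=-f(m)\mathbf 1_S\qquad\text{in }V.
\]
Fix $\zeta\in C_c^\infty(V;[0,1])$, equal to $1$ on the concentric disk of half the radius. The set $S$ contains $V\cap\{c-kh<|x|<c\}$, so $\int_S\zeta\ge h/C$. As $f$ is locally Lipschitz on $(0,\infty)$, we get
\[
\int_\Om\big(\nabla\psi\cdot\nabla\zeta-f(\psi)\zeta\big)=\int_V\big(-\psi\Delta\zeta-f(\psi)\zeta\big)\le C\sqrt\nu-\frac hC.
\]
For $t\in(0,1]$, inequality \eqref{eq:Flow} and the convexity of $X\mapsto X^q$ now give
\[
-C\nu\le F(\psi+t\zeta)\le C\nu+2t\Big(C\sqrt\nu-\frac hC\Big)+Ct^2.
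\]
We take $t=\sqrt\nu$, or let $t\to0$ if $\nu=0$, and obtain $h\le C\sqrt\nu$. With \eqref{eq:step2}, this proves \eqref{eq:main}.\qed

\section{About the test function around the hole}\label{s:key}

In this section we prove Proposition \ref{prop:key}. On $[a,c)$ we define a contraction rate $\beta$ and the corresponding scale factor $\alpha$ by
\[
\beta(\rho)=\frac{p^2-w}{4(1+k)\,\rho\,p^2},\qquad\alpha(\rho)=\exp\Big(-\int_a^\rho\beta\Big).
\]
Note that $0<\beta\le1/(4\rho)$, so $\alpha$ extends to a Lipschitz function on $[a,c]$. The constant in the proposition is
\begin{equation}\label{eq:N}
N=\frac56\int_a^c\beta\,\alpha^2\,(p^2-w)\,d\rho.
\end{equation}

\subsection{Construction and energy estimate}

Let $K$ and $\delta$ be as in the proposition, and set
\[
r=a+\delta,\qquad R(\rho)=\rho+\delta,\qquad\eps(\rho)=\beta(\rho)R(\rho).
\]
Since $\delta\le ka$, we have $0<R\le(1+k)\rho$. Therefore
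\begin{equation}\label{eq:eps}
0<\eps\le\frac{p^2-w}{4p^2}\le\frac14.
\end{equation}

\noindent{\bf $\bullet$ Step 1: The level sets.} Let $K_t=\{\dist(\cdot,K)<t\}$, which is connected, and let $\sigma=R/\alpha-r$. Then $\sigma(a)=0$ and $\sigma'=(1+\eps)/\alpha$, so $\sigma$ is increasing and bi-Lipschitz. Thus Lemma \ref{lem:nagy}(ii) applies to $K_{\sigma(\rho)}$ for almost every $\rho$.

Let $o(\rho)$ be the centroid of $\partial K_{\sigma(\rho)}$. This is a bounded function, and it is measurable by the coarea formula. We define
\[
z(\rho)=\int_a^\rho\alpha\beta\,o,\qquad G_\rho=\alpha(\rho)K_{\sigma(\rho)}+z(\rho).
\]
By Lemma \ref{lem:nagy}(ii) and the coarea formula, $|K_\sigma|\le|K|+\pi(r+\sigma)^2-\pi r^2$. Since $\alpha(r+\sigma)=R$, we obtain, for almost every $\rho$,
\begin{equation}\label{eq:G}
P(G_\rho)\le2\pi R,\qquad\pi R^2-|G_\rho|\ge\alpha^2\df(K).
\end{equation}
We denote by $\xi$ the function on $\partial G_\rho$ given by Lemma \ref{lem:xi}, with $R=R(\rho)$.

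\medskip
\noindent{\bf $\bullet$ Step 2: The sets $G_\rho$ increase.} We have $G_\rho=\{\Phi(\rho,\cdot)<0\}$, where
\begin{equation}\label{eq:Phi}
\Phi(\rho,x)=\min_{y\in K}|x-\alpha y-z|-\alpha\sigma=\alpha\Big[\dist\Big(\frac{x-z}\alpha,K\Big)-\sigma\Big].
\end{equation}
For $y\in K$, Lemma \ref{lem:xi} applied to $K_\sigma$ gives
\[
|(\alpha y+z)'|=\alpha\beta|y-o|\le\frac\pi2\alpha\beta(r+\sigma)=\frac\pi2\eps<\frac12.
\]
Moreover $(\alpha\sigma)'=1+\alpha\beta r\ge1$. So there is $L$ such that, for every $x$, the difference quotients of $\Phi(\cdot,x)$ lie in $[-L,-1/2]$. Also, $\Phi$ is $1$-Lipschitz in $x$.

For $x\in G_c\setminus K$, let $\tau(x)\in(a,c)$ be the unique zero of $\Phi(\cdot,x)$. Set $\tau=a$ on $K$ and $\tau=c$ outside $G_c$. Then $\tau$ is $2$-Lipschitz on $\R^2$, and we define
\[
\psi_{\rm in}=U\circ\tau.
\]
This function vanishes exactly on $K$, and $e(\psi_{\rm in})=0$ almost everywhere outside $G_c$.

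\medskip
\noindent{\bf $\bullet$ Step 3: The normal velocity.} Let $x\in G_c\setminus K$ and $\rho=\tau(x)$. When $x$ moves towards a nearest point of $\alpha K+z$, the function $\Phi(\rho,\cdot)$ decreases at unit rate, so $\tau$ decreases at rate at least $1/L$. Hence $|\nabla\tau|\ge1/L$ almost everywhere in $G_c\setminus K$, and we may divide by $|\nabla\tau|$ in the coarea formula.

For almost every $\rho$ and $\mathcal H^1$-almost every $x\in\{\tau=\rho\}=\partial G_\rho$, the function $\dist(\cdot,K)$ is differentiable at $y=(x-z)/\alpha$. Its gradient there is the outer normal $\n$ to $G_\rho$ at $x$. The second expression in \eqref{eq:Phi} then shows that $\Phi$ is differentiable at $(\rho,x)$, with
\[
\nabla_x\Phi=\n,\qquad\partial_\rho\Phi=\alpha\beta\,(y-o)\cdot\n-(1+\eps)=-(1+\eps\xi).
\]
For the last equality, note that $\alpha(y-o)$ is the position of $x$ relative to the centroid of $\partial G_\rho$. Differentiating $\Phi(\tau(x),x)=0$, we get
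\[
|\nabla\tau|=\frac1\eta,\qquad\text{where }\eta=1+\eps\xi\ge1-\frac14\Big(\frac\pi2-1\Big)>\frac67.
\]
Here we used \eqref{eq:xi}, \eqref{eq:eps} and $\pi<22/7$. The coarea formula gives
\begin{equation}\label{eq:coarea}
\int_{\R^2\setminus K}e(\psi_{\rm in})=\int_a^c\int_{\partial G_\rho}\Big(\frac{p^2}\eta+w\,\eta\Big)d\mathcal H^1d\rho.
\end{equation}

\noindent{\bf $\bullet$ Step 4: The energy on one level set.} We have the identity
\[
\frac{p^2}\eta+w\,\eta=p^2+w-\eps(p^2-w)\,\xi+\frac{\eps^2p^2\xi^2}\eta.
\]
By \eqref{eq:xi} and \eqref{eq:eps}, the integral of the last term over $\partial G_\rho$ is at most
\[
\frac73\eps^2p^2\int_{\partial G_\rho}\xi\le\frac7{12}\eps(p^2-w)\int_{\partial G_\rho}\xi.
\]
Let $\Gamma=\frac5{12}\eps(p^2-w)$, which lies in $[0,p^2+w]$. Using the value of $\int_{\partial G_\rho}\xi$ and then \eqref{eq:G}, we find
\begin{align*}
\int_{\partial G_\rho}\Big(\frac{p^2}\eta+w\,\eta\Big)
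&\le(p^2+w-\Gamma)P(G_\rho)+\frac{2\Gamma}R|G_\rho|\\
&\le2\pi R\,(p^2+w)-\frac{2\Gamma}R\big(\pi R^2-|G_\rho|\big)\\
&\le2\pi(\rho+\delta)(p^2+w)-\frac56\beta\alpha^2(p^2-w)\df(K).
\end{align*}
Inserting this in \eqref{eq:coarea} proves \eqref{eq:in}.

\subsection{Comparison of the constants}

It remains to show that $N>M$. By Lemma \ref{lem:radial}(i), on $[a,c)$ we have
\[
\Big(1+\frac{\sqrt w}p\Big)^2\ge\frac{4\sqrt w}p\ge\frac{4\rho}c\ge\frac{8\rho}{a+b}.
\]
Moreover $\alpha^2\ge\sqrt{a/\rho}$, because $\beta\le1/(4\rho)$. Therefore
\begin{align*}
(a+b)N&=\frac{5(a+b)}{24(1+k)}\int_a^c\frac{\alpha^2}\rho\Big(1+\frac{\sqrt w}p\Big)^2(p-\sqrt w)^2\,d\rho\\
&\ge\frac5{3(1+k)}\int_a^c\sqrt{\frac a\rho}\;(p-\sqrt w)^2\,d\rho.
\end{align*}
The function $\sqrt{a/\rho}$ is decreasing, and $\rho^2(p-\sqrt w)^2$ is nonincreasing by Lemma \ref{lem:radial}(ii). We apply Chebyshev's integral inequality to these two functions, with the measure $d\rho/\rho^2$ on $(a,c)$. It shows that the last integral is at least $\mu J_-$, where $J_-=\int_a^c(p-\sqrt w)^2d\rho$ and $\mu$ is the mean of $\sqrt{a/\rho}$ for this measure.

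Let $x_0=a/c$, so that $x_0\ge2k/(1+k)$ by Lemma \ref{lem:radial}(i). The substitution $x=a/\rho$ gives
\[
\mu=\frac1{1-x_0}\int_{x_0}^1\sqrt x\,dx=\frac23\Big(1+\frac{x_0}{1+\sqrt{x_0}}\Big)\ge\frac{2+x_0}3\ge\frac{2(1+2k)}{3(1+k)}.
\]
Together with Lemma \ref{lem:radial}(iii), this yields
\[
\frac{(a+b)(N-M)}{J_-}\ge\frac{10(1+2k)}{9(1+k)^2}-(1-k^4)=\frac19+k^4-\frac{10k^2}{9(1+k)^2}.
\]
If $k\le3/10$, the last fraction is at most $1/10<1/9$. If $k>3/10$, then $(1+k)^2>5/3$, and the fraction is less than $\frac23k^2\le\frac19+k^4$. In both cases $N>M$. This completes the proof of Proposition \ref{prop:key}.\qed

\section{Applications}\label{s:app}

\subsection{The functional with competition}

Solving $-\Delta u=1$ on an annulus gives the classical formula
\[
T(\{a<|x|<b\})=\frac\pi8\Big[b^4-a^4-\frac{(b^2-a^2)^2}{\log(b/a)}\Big].
\]
For $A_s$ we have $b^2-a^2=1$, $b^2+a^2=(s^2+s^{-2})/2$ and $\log(b/a)=2\artanh(s^{-2})$. Hence
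\begin{equation}\label{eq:TAs}
T(A_s)=\frac\pi{16}\,\phi(s^{-2}),
\end{equation}
which also holds for $s=1$.

A theorem of Kaluza \cite{Ka} states that if $(a_n)$ is a positive log-convex sequence with $a_0=1$, then all the coefficients of the series $1-1/\sum a_nX^n$ are nonnegative. We apply it to $x^{-1}\artanh x=\sum x^{2n}/(2n+1)$, which has no zero in the complex unit disk. We obtain
\begin{equation}\label{eq:series}
\phi(x)=\frac43x+\frac4{45}x^3+\sum_{n\ge2}\phi_nx^{2n+1}\quad\text{on }(0,1),\qquad\text{with }\phi_n\ge0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:competition}]
Let
\[
j(s)=(P+\gamma E)(A_s)=2\pi s+\frac{\pi|\gamma|}{32}\phi(s^{-2}),\qquad\text{so that}\qquad j'(s)=2\pi-\frac{\pi|\gamma|}{16}s^{-3}\phi'(s^{-2}).
\]
By \eqref{eq:series}, the function $s\mapsto s^{-3}\phi'(s^{-2})$ has negative derivative on $(1,\infty)$ and tends to $0$ at infinity. It tends to $+\infty$ as $s\to1$, because
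\begin{equation}\label{eq:phi'}
\phi'(x)=1-\frac1{x^2}+\frac1{(1-x^2)\artanh^2x}.
\end{equation}
So $j''>0$, and $j$ has a unique critical point $s_\gamma$, which is its minimum point on $[1,\infty)$. It also follows that $\gamma\mapsto s_\gamma$ is a bijection from $(-\infty,0)$ onto $(1,\infty)$.

Let $\Om\in\Oc$ have area $\pi$ and perimeter $2\pi s$. Then
\[
(P+\gamma E)(\Om)-j(s_\gamma)=\big[j(s)-j(s_\gamma)\big]+|\gamma|\big[E(A_s)-E(\Om)\big].
\]
Both brackets are nonnegative: the second one by Theorem \ref{th:main} if $s>1$, and because $\Om$ is a disk if $s=1$. Fix a compact neighborhood $I\subset(1,\infty)$ of $s_\gamma$. If $s\notin I$, the first bracket is bounded below by a positive constant.

If $s\in I$, the first bracket is at least a positive multiple of $(s-s_\gamma)^2$, hence of $\mathsf d(A_s,A_{s_\gamma})^2$. For the second one,
\[
E(A_s)-E(\Om)=\frac{\Lambda_1(A_s)-\Lambda_1(\Om)}{2\Lambda_1(A_s)\Lambda_1(\Om)}\ge\frac{\kappa\,\mathsf d(\Om,A_s)^2}{2\Lambda_1(A_s)^2}.
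\]
The constant $\kappa$ can be chosen uniformly for $s\in I$. Indeed, for $q=1$ the function $U$ is explicit, and $U$, $c$, $M$ and $N$, which determine the constants of Section \ref{s:main}, depend continuously on $(a,b)$. We conclude with the triangle inequality for $\mathsf d$.
\end{proof}

\begin{remark}
By \eqref{eq:phi'}, the radius of the optimal hole is equivalent to $|\gamma|/(32\log^2|\gamma|)$ as $\gamma\to0^-$. By \eqref{eq:series}, the width of the optimal annulus is equivalent to $(24/|\gamma|)^{1/3}$ as $\gamma\to-\infty$. The disk loses its stability for smooth perturbations at $\gamma=-12$ \cite{DL}, whereas the minimizer in $\Oc$ is radial for all $\gamma<0$.
\end{remark}

\begin{remark}
For $\gamma<0$, the functional $P+\gamma\lambda_1$ is unbounded from below in $\Oc$ at fixed area, since $\lambda_1(A_s)\sim\pi^2s^2$ by \eqref{eq:lann} below. Under an additional constraint $P\le P_0$, Theorem \ref{th:main} reduces its minimization to the one-parameter family $A_s$.
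\end{remark}

\subsection{P\'olya's inequalities and the diagram}

\begin{proof}[Proof of Corollary \ref{cor:polya}]
Inequality \eqref{eq:T} and its equality cases follow by scaling from Theorem \ref{th:main}, \eqref{eq:TAs} and \eqref{eq:series}. The constant $16\pi^2/45$ is optimal, as one sees by taking $\Om=A_s$ with $s\to\infty$.

For the eigenvalue, the substitution $u=\rho^{-1/2}v$ shows that $\lambda_1(\Om^*)$ is the first Dirichlet eigenvalue of $v\mapsto-v''-v/(4\rho^2)$ on $(a,b)$. We test with $v=\sin\big(\pi\frac{\rho-a}{b-a}\big)$ and apply Jensen's inequality to $\rho^{-2}$. This gives the upper bound in
\begin{equation}\label{eq:lann}
\frac{\pi^2}{(b-a)^2}-\frac1{4a^2}\le\lambda_1(\Om^*)\le\frac{\pi^2}{(b-a)^2}-\frac1{(a+b)^2},
\end{equation}
and the lower bound follows from $\rho\ge a$. By \eqref{eq:ab} and Theorem \ref{th:main}, we obtain \eqref{eq:l} unless $\Om$ is a disk. For a disk, \eqref{eq:l} reads $\lambda_1(A_1)\le\pi^2-1$, which holds since $\lambda_1(A_1)<6$. The lower bound in \eqref{eq:lann}, with $a/b\to1$, shows that $4\pi^2$ is optimal.
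\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:diagram}]
One inclusion follows from Theorem \ref{th:main}, together with the isoperimetric and Faber--Krahn inequalities and their equality cases.

For the other one, fix $s>1$ and a large integer $n$. For $s'\in[1,s]$, let $a'\ge0$ and $b'$ be the radii of $A_{s'}$. For $t\ge0$ consider, in polar coordinates, the curves
\[
\rho=\sqrt{a'^2+t^2/2}\qquad\text{and}\qquad\rho=b'+t\sin(n\theta).
\]
The length of the second curve is an even convex function of $t$, and is at least $4nt$. So the total length is strictly increasing in $t\ge0$. It equals $2\pi s$ for a unique $t=t(s')\le\pi s/(2n)$, which depends continuously on $s'$.

For large $n$, the two curves bound a domain $\Om_{s'}\in\Oc$ of area $\pi$ and perimeter $2\pi s$. Their parametrizations depend continuously on $s'$ in $C^1$, and the inner radius stays positive, so $s'\mapsto\Lambda_q(\Om_{s'})$ is continuous. At one end, $\Om_s=A_s$. At the other end, $\Om_1\supset\{t(1)<|x|<1-t(1)\}$. Since a point has zero capacity, $\Lambda_q(\Om_1)\to\Lambda_q(A_1)$ as $n\to\infty$. The intermediate value theorem concludes the proof.
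\end{proof}

\section{Counterexamples with two holes and in higher dimension}\label{s:counter}

The restrictions on the topology and on the dimension in Theorem \ref{th:main} are both needed. The reason is the one used in \cite[Section 6]{DL}: a small set can have a capacity much larger than its perimeter.

We use the following known fact, see \cite{Co}. Let $\Om_0$ be a smooth bounded domain, and let $K_\eps\subset\Om_0$ be compact sets decreasing to a compact set of zero capacity. Then, for small $\eps$, the difference $\lambda_1(\Om_0\setminus K_\eps)-\lambda_1(\Om_0)$ lies between two positive multiples of the capacity of $K_\eps$ relative to $\Om_0$.

\begin{proposition}
\begin{description}
\item[(i)] For every $s>1$, there is a smooth planar domain $\Om$ with two holes, of area $\pi$ and perimeter $2\pi s$, such that $\lambda_1(\Om)>\lambda_1(A_s)$.
\item[(ii)] Let $B$ be the unit ball of $\R^d$, with $d\ge3$. There is a convex body $K\subset B$ such that $B\setminus K$ has a larger first eigenvalue than the concentric shell with the same volume and perimeter.
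\end{description}
\end{proposition}

\begin{proof}
{\bf (i)} Remove from $A_s$ a closed disk of radius $\eps$ centered at a fixed point of $A_s$. The eigenvalue increases by an amount of order $1/|\log\eps|$. We restore the area and the perimeter by changing the two radii of the annulus by $O(\eps)$. This can be done with a diffeomorphism which is the identity near the new hole and is $O(\eps)$-close to the identity in $C^1$. It therefore changes the eigenvalue by only $O(\eps)$.

\smallskip
\noindent{\bf (ii)} Let $K_\eps$ be the closed $\eps$-neighborhood of a fixed segment in $B$. Its volume is $O(\eps^{d-1})$ and its perimeter is $O(\eps^{d-2})$. Its capacity is of order $1/|\log\eps|$ if $d=3$, and of order $\eps^{d-3}$ if $d\ge4$.

The radii of the shell with the same volume and perimeter as $B\setminus K_\eps$ satisfy $b\ge1-O(\eps^{d-1})$ and $a^{d-1}=O(\eps^{d-2})$. Its eigenvalue thus exceeds $\lambda_1(B)$ by at most
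\[
O(\eps^{d-1})+O(a^{d-2})=O\big(\eps^{d-3+\frac1{d-1}}\big).
\]
This is negligible compared with the capacity of $K_\eps$.
\end{proof}

\end{document}
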